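# Almost all marginal probabilities are unbelievable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitkow, Ahmadian and Miller proved that some marginals are unbelievable: no choice of parameters makes them a stable fixed point of belief propagation. We show that this is the rule for fully connected binary models. On $n$ nodes, believable marginals fill only a fraction $e^{-\Theta(n^2)}$ of the marginal polytope. For almost every target, the smallest relative error in the correlation coefficients that any parameters can achieve tends to an explicit constant, about $13.26\%$. Yet almost every target is exactly the average of two stable fixed points of damped belief propagation. We also find a sharp threshold at which Gaussian random couplings begin to produce unbelievable marginals.

## 1 Introduction

Exact marginalization in a graphical model is generally intractable, and loopy belief propagation (BP) is a standard substitute. If BP will be used for inference, it makes sense to seek parameters for which BP returns the marginals of the data. Pitkow, Ahmadian and Miller [1] showed by a four-node example that such parameters need not exist. Their simulations on eight fully connected nodes suggested that the problem is common. Here we determine how common it is and how large an error it forces.

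We use the model of those simulations, with variables $x\in\{-1,+1\}^n$ and energy
$$E(x)=-\sum_i h_ix_i-\sum_{i<j}J_{ij}x_ix_j .$$
Locally consistent pseudomarginals $q$ are described by means $m_i$ and pair moments $\chi_{ij}$, through
$$q_{ij}(x_i,x_j)=\tfrac14(1+m_ix_i+m_jx_j+\chi_{ij}x_ix_j).$$
When these numbers are positive, we write $A(q)$ for the symmetric matrix with zero diagonal whose other entries are the correlation coefficients
$$a_{ij}=\frac{\chi_{ij}-m_im_j}{\sqrt{(1-m_i^2)(1-m_j^2)}} .$$
The points $(m,\chi)$ that come from joint distributions form the marginal polytope $\mathcal M_n$.

For a target $p$ drawn uniformly from $\mathcal M_n$, we prove three statements.

1. The probability that $p$ is believable is $e^{-\Theta(n^2)}$ (Theorem 1).
2. The least relative error in $A(p)$, over all parameters and all stable fixed points, converges to a constant $\Delta\approx0.1326$ (Theorem 2).
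3. With probability tending to one, an ensemble of two fixed points reproduces $p$ exactly (Theorem 3).

Section 3 treats targets generated by random couplings. Throughout, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 2 Limits of Learning in Belief Propagation

### 2.1 Belief propagation

BP updates all messages in parallel by
$$\mu_{i\to j}(x_j)\propto\sum_{x_i}e^{h_ix_i+J_{ij}x_ix_j}\prod_{k\ne i,j}\mu_{k\to i}(x_i).$$
Damped BP mixes each new message with the old one. Every positive $q$ is the belief vector of some fixed point: take potentials $q_i$ and $q_{ij}/(q_iq_j)$, and uniform messages. This is pseudo-moment matching [2]. The difficulty lies in stability.

**Definition 1** (after [1]). Pseudomarginals are *believable* if, for some finite parameters and some amount of damping, they are the beliefs at a locally stable fixed point of BP. Otherwise they are *unbelievable*.

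### 2.2 Bethe Hessian

Fixed points of BP are stationary points of the Bethe free energy [3], and stable ones are local minima [4]. The Hessian of this free energy does not depend on the parameters. Watanabe and Fukumizu [5] reduced it to the $n\times n$ matrix
$$K(A)_{ii}=1+\sum_j\frac{a_{ij}^2}{1-a_{ij}^2},\qquad K(A)_{ij}=-\frac{a_{ij}}{1-a_{ij}^2}\quad(i\neq j).$$

**Lemma 1** (from [5]). *Let $q$ be positive and $A=A(q)$.*

1. *The Bethe Hessian at $q$ and $K(A)$ have the same number of negative eigenvalues.*
2. *If $q$ is believable, then $K(A)\succeq0$.*
3. *If $K(A/\lambda)$ is invertible for all complex $\lambda$ with $\operatorname{Re}\lambda\ge1$, then $q$ is believable. If it is invertible for all $|\lambda|\ge1$, no damping is needed.*

*Proof.* The $\chi$-block of the Hessian is positive and diagonal, and its Schur complement is congruent to $K(A)$ [5, Eq. (14)]. This gives part 1. By [5, Theorems 2 and 5], the Jacobian $T$ of BP at any fixed point with beliefs $q$ satisfies
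$$\det(I-uT)=\det K(uA)\prod_{i<j}(1-u^2a_{ij}^2),\qquad |u|\le1 .$$
Damping replaces $T$ by $\alpha I+(1-\alpha)T$ with $0\le\alpha<1$, which gives part 3. If $K(A)$ has a negative eigenvalue, then $K(uA)$ is singular for some $u\in(0,1)$. So $T$ has a real eigenvalue above one, and damping leaves it above one. ∎

Put $s_i=\sum_ja_{ij}^2$ and $D=\operatorname{diag}(s_i)$. If the entries in row $i$ of $A$ have modulus at most $\varepsilon\le\frac12$, and $|u|\le1$, direct expansion gives
$$\sum_j\left|\left[K(uA)-(I-uA+u^2D)\right]_{ij}\right|\le2|u|^3\varepsilon s_i. \tag{1}$$

**Lemma 2.** *Consider a sequence of positive pseudomarginals with $\max|a_{ij}|\to0$ and $\max_i|s_i-s|\to0$. If $\liminf\lambda_{\max}(A)>1+s$, they are eventually unbelievable. If $s<1$ and $\limsup\|A\|<1+s$, they are eventually believable without damping.*

*Proof.* By (1), $K(uA)=(1+su^2)I-uA+o(1)$ in norm, uniformly for $|u|\le1$. Setting $u=1$ proves the first claim. If $s<1$ and $a$ is real with $|a|<1+s$, both roots of $\lambda^2-a\lambda+s$ lie in the open unit disc. By compactness, $|1-au+su^2|$ stays bounded away from zero over $|u|\le1$ and the eigenvalues $a$ of $A$. Now apply Lemma 1. ∎

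### 2.3 Typical marginals

Let $N=n+1$, and identify $p$ with the second-moment matrix $X$ of the vector $(1,x)$. Then $\mathcal M_n$ becomes the cut polytope $\operatorname{conv}\{xx^\top:x\in\{\pm1\}^N\}$. It lies in the set $\mathcal E_N$ of positive semidefinite matrices with unit diagonal. Volumes refer to the entries above the diagonal. We use two classical facts.

**(F1)** The Gram matrix of $N$ independent uniform unit vectors in $\mathbb R^d$, $d\ge N$, has density proportional to $(\det X)^{(d-N-1)/2}$ on $\mathcal E_N$ [6, Section 5.1].

**(F2)** If $E$ is symmetric with zero diagonal and $\|E\|\le\frac12$, then $I+E\in\mathcal M_n$. Indeed, the matrix with entries $\delta_{ij}+\sin(\pi E_{ij}/2)$ is within $\pi/4+(\pi/4)^3/6<1$ of $I$ in norm. The signs of a centered Gaussian vector with this covariance have second moments $I+E$.

The volumes of these two bodies are compared in [7], and the finer question of the limit of their ratio is treated in [8]. We need only the following coarse bound. We claim no novelty for it, and include a second-moment proof to keep the paper self-contained.

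**Lemma 3.** $\operatorname{vol}\mathcal M_n\ge e^{-O(n^{4/3}\log n)}\operatorname{vol}\mathcal E_N$.

*Proof.* Let $d=N+2$. Let $U$ have $N$ independent uniform unit rows in $\mathbb R^d$, and put $X=UU^\top$. Given $U$, the image $Uz$ of a uniform unit vector $z$ is uniform on the ellipsoid $y^\top X^{-1}y\le1$. Let $w(x)$ be its density at $x/\sqrt d$, and set
$$Z=\sum_{x\in\{\pm1\}^N}w(x),\qquad Y=\sum_xw(x)(xx^\top-X).$$
Then $Y$ has zero diagonal, and $X+Y/Z\in\mathcal M_n$ whenever $Z>0$.

*Second moments.* Take two independent copies $z,z'$. Their inner product $\rho$ has density $\alpha_d(1-\rho^2)^{(d-3)/2}$, where $\alpha_d^2=\frac d{2\pi}(1+O(1/d))$. For one row $u$ and signs $\sigma,\sigma'$, the conditional density of $(u\cdot z,u\cdot z')$ at $(\sigma,\sigma')/\sqrt d$ is
$$\frac{(d-2)\,\psi(\sigma\sigma'\rho)}{2\pi\sqrt{1-\rho^2}},\qquad \psi(\rho)=\Big(1-\frac2{d(1+\rho)}\Big)_+^{(d-4)/2}.$$
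The rows are independent given $z,z'$. Hence $\mathbb EZ=[2\alpha_d(1-1/d)^{(d-3)/2}]^N$, and
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\gamma_d\int_{-1}^1\frac{g(\rho)^N\,d\rho}{\sqrt{1-\rho^2}},\qquad
\frac{\mathbb E\|Y\|_F^2}{(\mathbb EZ)^2}=\gamma_dN(N-1)\int_{-1}^1\frac{\tau(\rho)g(\rho)^N\,d\rho}{\sqrt{1-\rho^2}}. \tag{2}$$
Here $g(\rho)=(\psi(\rho)+\psi(-\rho))/(2\psi(0))$, and
$$\gamma_d=\alpha_d\Big[\frac{(d-2)\psi(0)}{2\pi\alpha_d^2(1-1/d)^{d-3}}\Big]^N=O(\sqrt d),\qquad
\tau=\mathbb E\big[(\sigma_1\sigma_2-u_1\cdot u_2)(\sigma_1'\sigma_2'-u_1\cdot u_2)\big].$$
In $\tau$, the two triples $(\sigma,\sigma',u)$ are independent. The signs have weight $\psi(\sigma\sigma'\rho)$, and $u$ is uniform subject to $(u\cdot z,u\cdot z')=(\sigma,\sigma')/\sqrt d$.

The density identities behind (2) hold at the particular points used, because both sides are continuous there by dominated convergence. On the left, $w$ is at most a constant times $(\det X)^{-1/2}$, we have $\mathbb E(\det X)^{-1}<\infty$ by (F1), and almost surely no point $x/\sqrt d$ lies on the boundary of the ellipsoid. On the right, a multiple of $(1-\rho^2)^{-1/2}$ dominates.

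Write $t=\mathbb E\sigma\sigma'=(\psi(\rho)-\psi(-\rho))/(\psi(\rho)+\psi(-\rho))$. Then
$$\tau=t^2-|\mathbb E\sigma u|^2-|\mathbb E\sigma'u|^2+\|\mathbb Euu^\top\|_F^2 .$$
Projecting on $z$ and $z'$ shows that each subtracted term is at least $1/d$. The matrix $\mathbb Euu^\top$ has trace one, has eigenvalues $(1\pm t)/(d(1\pm\rho))$ along $z\pm z'$, and is scalar on their orthogonal complement. Since $t=O(\rho)$ for $|\rho|\le\frac12$, in that range
$$\tau\le t^2-1/d+O(\rho^2/d^2). \tag{3}$$
Everywhere $|\tau|\le4$.

*The integrals.* We have $\log(\psi(\rho)/\psi(0))=\frac{d-4}2\big[\log(1+\frac{d\rho}{d-2})-\log(1+\rho)\big]$. Expanding near zero gives, with errors $O(\rho^2(\rho^2+1/d)^2)$,
$$\log g=-\Big(\frac12+\frac1d\Big)\rho^2-\frac{\rho^4}{12},\qquad t^2=\Big(1-\frac4d\Big)\rho^2+\frac43\rho^4 .$$
Also $g$ converges uniformly to $g_\infty=\frac12(e^{\rho/(1+\rho)}+e^{-\rho/(1-\rho)})$. On $(0,1)$, $g_\infty'$ has the sign of $\rho/(1-\rho^2)-2\operatorname{artanh}\rho$. The power series of this function shows that it changes sign once, from negative to positive. Since $g_\infty(0)=1$ and $g_\infty(1)=\sqrt e/2<1$, we obtain $g\le e^{-c\rho^2}$ for some $c>0$ and all large $d$.

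Put $\rho=\xi/\sqrt d$. The range $|\xi|>\log d$ contributes less than any power of $1/d$. On the remaining range,
$$\frac{g^N}{\sqrt{1-\rho^2}}=e^{-\xi^2/2}\Big[1+\frac{\xi^2/2-\xi^4/12}d+O\Big(\frac{1+\xi^8}{d^2}\Big)\Big],$$
$$dt^2-1=\xi^2-1+\frac{4\xi^4/3-4\xi^2}d+O\Big(\frac{1+\xi^6}{d^2}\Big).$$
The polynomials $\xi^2-1$, $\ 4\xi^4/3-4\xi^2$ and $(\xi^2-1)(\xi^2/2-\xi^4/12)$ all have standard Gaussian mean zero. With (3), the two ratios in (2) are therefore $O(1)$ and $O(1/N)$. By the Paley–Zygmund and Markov inequalities, with probability bounded below, $X$ lies within Frobenius distance $O(N^{-1/2})$ of $\mathcal M_n$.

*Volume.* On $\mathcal E_N$ we have $\det X\le1$. On its copy shrunk toward $I$ by the factor $1-1/N$ we have $\det X\ge N^{-N}$. By (F1), the set $S$ of matrices just found thus has volume at least $e^{-O(N\log N)}\operatorname{vol}\mathcal E_N$.

Let $\delta=N^{-2/3}$. A symmetric error matrix of Frobenius norm $O(N^{-1/2})$ has $O(N^{1/3})$ eigenvalues of modulus above $\delta$. Keep those, round them and their eigenvectors to multiples of $N^{-3}$, and erase the diagonal. The result is within $4\delta$ of the error in operator norm, and belongs to a fixed list of $e^{O(N^{4/3}\log N)}$ matrices. By (F2) and convexity, that many translates of $(1+8\delta)(\mathcal M_n-I)$ cover $S$. Each has volume $e^{O(N^{4/3})}\operatorname{vol}\mathcal M_n$. ∎

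Let $\nu$ be the Marchenko–Pastur law, with density $\frac1{2\pi}\sqrt{(4-\lambda)/\lambda}$ on $[0,4]$. Its mean and variance are both one. Call a sequence of $n\times n$ correlation matrices $C$ *regular* if $\|C\|\le5$ and, for every continuous $f$,
$$\max_{i,j}\Big|f(C)_{ij}-\delta_{ij}\int f\,d\nu\Big|\to0. \tag{4}$$
The spectral distribution of $C$ then tends to $\nu$. Applying (4) also to $f^2$ gives $\sum_{j\ne i}f(C)_{ij}^2\to\operatorname{Var}_\nu f$, uniformly in $i$.

**Lemma 4.** *There are sets $\mathcal U_n$ of $n\times(n+1)$ matrices with unit rows, and a constant $c>0$, with the following properties. Every sequence $U^\circ\in\mathcal U_n$ has regular Gram matrices. For $p$ uniform in $\mathcal M_n$ and $r>0$, except with probability*
$$\exp\big(O(n^{4/3}\log n)-cnr^2\big),$$
*we can write $I+A(p)=UU^\top$ with $\|U-U^\circ\|_F\le r$ for some $U^\circ\in\mathcal U_n$. The same holds for the moment matrix $X$, with $\mathcal U_{n+1}$.*

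*Proof.* Let $G$ be an $n\times(n+1)$ standard Gaussian matrix and $W=GG^\top/(n+1)$. Then $\|W\|\to4$ and the spectral distribution of $W$ tends to $\nu$ [9]. The law of $W$ is orthogonally invariant. Conditional on the spectrum, concentration on the sphere [10] puts $v^\top f(W)v$ close to $\operatorname{tr}f(W)/n$ for any fixed unit $v$, with exponentially small failure probability. A union bound over $e_i$ and $(e_i+e_j)/\sqrt2$ gives (4) for $W$, in probability.

Normalize the rows of $G$ to obtain $U$. Then $\|UU^\top-W\|\to0$ in probability. Define $\mathcal U_n$ by requiring $\|UU^\top\|\le5$ and an error at most $\varepsilon_n$ in (4) for the first $k_n$ monomials. If $\varepsilon_n\to0$ and $k_n\to\infty$ slowly, this has probability tending to one. Polynomial approximation gives regularity. By concentration on a product of spheres [10], $U$ is farther than $r$ from $\mathcal U_n$ with probability at most $2e^{-cnr^2}$.

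By (F1), a uniform $X\in\mathcal E_N$ is the Gram matrix of independent uniform unit vectors $u_0,\dots,u_n\in\mathbb R^{n+2}$. The associated $I+A$ is the Gram matrix of the normalized projections of $u_1,\dots,u_n$ on $u_0^\perp$, so it has the law of $UU^\top$. Lemma 3 transfers both bounds from $\mathcal E_N$ to $\mathcal M_n$. ∎

### 2.4 Unbelievable marginals

For a regular $C=I+A$, equation (1) gives $K(A)\approx3I-C$, while the spectrum of $C$ extends to $4$. So the Hessian is indefinite. For a bound on the scale $n^2$, we must also exclude perturbations that restore positivity by inflating the diagonal of $K$, through large correlations or large eigenvalues. The tool for this is an exact identity, immediate from the definition of $K$:
$$\operatorname{tr}\big[K(A)(I+A)\big]=n. \tag{5}$$

**Theorem 1.** *There is a constant $c>0$ such that, for all large $n$,*
$$e^{-2n^2}\le\frac{\operatorname{vol}\{p\in\mathcal M_n:\ p\text{ is believable}\}}{\operatorname{vol}\mathcal M_n}\le e^{-cn^2}.$$
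*The upper bound holds even for the set of $p$ with positive semidefinite Bethe Hessian. The lower bound holds without damping.*

*Proof.* For the upper bound, by Lemmas 1 and 4 it suffices to find $\varepsilon>0$ such that, for large $n$, no $U$ with unit rows within $\varepsilon\sqrt n$ of $\mathcal U_n$ has $K(UU^\top-I)\succeq0$.

Suppose there is no such $\varepsilon$. Along a subsequence we then have $U^\circ\in\mathcal U_n$ and $C=UU^\top$ with
$$\|U-U^\circ\|_F^2=o(n),\qquad K=K(C-I)\succeq0 .$$
Put $C^\circ=U^\circ U^{\circ\top}$. By the Hoffman–Wielandt inequality for singular values, the spectral distribution of $C$ tends to $\nu$.

*Step 1: most rows have small entries.* Choose $\delta\to0$ so that $\|U-U^\circ\|_F^2\le\delta^5n$ and $|C^\circ_{ij}|\le\delta$ for $i\ne j$. Call node $j$ *moved* if $|u_j-u_j^\circ|>\delta$. At most $\delta^3n$ nodes are moved. For each moved $j$ we have $\sum_i(u_i^\circ\cdot u_j)^2\le5$, so at most $5/\delta^2$ nodes $i$ satisfy $|u_i^\circ\cdot u_j|>\delta$.

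Discard these nodes and the moved ones. The remaining set $O$ has size $n-o(n)$, and $|C_{ij}|\le3\delta$ for all $i\in O$ and all $j\ne i$. By (1), the principal submatrices on $O$ satisfy
$$2I+(1-6\delta)D\preceq K+C\preceq2I+(1+6\delta)D. \tag{6}$$

*Step 2: most rows have bounded length.* Fix $\gamma>0$ with $2\gamma<\nu([3.5,4])$, and $\alpha>0$ with $\nu([0,\alpha])<\gamma$. The spectral subspace of $C$ for $[\alpha,5]$ eventually has codimension at most $\gamma n$. By (5) and $K\succeq0$, the compression of $K$ to this subspace has trace at most $n/\alpha$. Hence, on a subspace $V$ of codimension at most $2\gamma n$,
$$y^\top(K+C)y\le M|y|^2,\qquad M=5+\frac1{\alpha\gamma}.$$
By (6), no nonzero vector of $V$ is supported on $\{i\in O:s_i>2M\}$. So this set has at most $2\gamma n$ elements. Remove it from $O$, leaving $O'$.

*Step 3: bounded rows are typical.* On $O'$ we have $C\preceq K+C$, and the right side has bounded norm by (6). Thus the submatrix $U_{O'}$ of rows in $O'$ has bounded norm. The rows of $C-C^\circ$ in $O'$ form the matrix
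$$U_{O'}(U-U^\circ)^\top+(U-U^\circ)_{O'}U^{\circ\top},$$
whose squared Frobenius norm is $o(n)$. After removing $o(n)$ more nodes, we have $s_i=1+o(1)$ uniformly on those that remain.

On these nodes (6) gives $C\preceq(3+o(1))I$. By interlacing, the full matrix $C$ has at most $2\gamma n+o(n)$ eigenvalues above $3.5$. This contradicts the choice of $\gamma$.

*Lower bound.* For large $n$, at least half of $\mathcal E_N$ satisfies $\|X\|\le5$, by the proof of Lemma 4. Shrink this part toward $I$ by a factor of $40$. The resulting matrices have $\|X-I\|\le\frac1{10}$, so they are positive marginals in $\mathcal M_n$ by (F2). They have $|m|\le\frac1{10}$ and hence $\|A\|\le\frac19$. Equation (1) gives $\|K(uA)-I\|<1$ for $|u|\le1$, so they are believable without damping. Their volume is at least
$$\tfrac12\,40^{-n(n+1)/2}\operatorname{vol}\mathcal E_N\ge e^{-2n^2}\operatorname{vol}\mathcal M_n. \qquad ∎$$

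### 2.5 Best achievable beliefs

An unbelievable target might still lie very close to believable pseudomarginals. We now compute how close its correlation coefficients can be brought.

For $\ell\in[2.8,3]$ put $r_k=\int(\lambda-\ell)_+^k\,d\nu$, and consider the equation
$$\ell-3+5r_1-5r_1^2+r_2=0. \tag{7}$$
The integrals are elementary under the substitution $\lambda=2+2\cos\varphi$. At $\ell=2.8$ they give $\nu([\ell,4])\approx0.07727$, $r_1\approx0.03595$ and $r_2\approx0.02424$, so the left side of (7) is about $-0.0025$. It is positive at $\ell=3$, and its derivative is at least $1-5\nu([\ell,4])-2r_1>0$. Fix the unique root $\ell\approx2.804$, and define
$$\Delta=\sqrt{r_2-5r_1^2}\approx0.1326 .$$

**Theorem 2.** *For $p$ uniform in $\mathcal M_n$,*
$$\inf_{b\ \mathrm{believable}}\frac{\|A(b)-A(p)\|_F}{\|A(p)\|_F}\longrightarrow\Delta\quad\text{in probability}.$$
*The limit is unchanged if damping is forbidden, or if all positive $b$ with positive semidefinite Bethe Hessian are allowed. Moreover, the number of negative eigenvalues of the Bethe Hessian at $p$, divided by $n$, converges in probability to $\frac13-\frac{\sqrt3}{2\pi}\approx0.0577$.*

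*Proof.* Take $r=n^{1/5}$ in Lemma 4. With probability tending to one, $I+A(p)$ is within $2\sqrt5\,r+r^2=o(\sqrt n)$ of a regular $C$ in Frobenius norm.

All but $o(n)$ rows of the difference have length $o(1)$. On those nodes, (1) gives $K(A(p))=3I-(I+A(p))+o(1)$ in norm. By interlacing, the fraction of negative eigenvalues tends to $\nu([3,4])=\frac13-\frac{\sqrt3}{2\pi}$.

Distance to a set is 1-Lipschitz, so for the first claim we may replace $A(p)$ by $A=C-I$. Note that $\|A\|_F^2/n\to1$. Define
$$\kappa=1-2r_1,\qquad f(\lambda)=\frac{\min(\lambda,\ell)-1+r_1}\kappa,\qquad s=\int f^2\,d\nu .$$
Then $\int f\,d\nu=0$ and $\kappa^2s=1-r_2-2(\ell-1)r_1-r_1^2$. Equation (7) says precisely that $f(\ell)=1+s$. This is also the maximum of $|f|$ on $[0,5]$.

Since $\lambda-1=\kappa f+(\lambda-\ell)_+-r_1$, we have $\int(\lambda-1)f\,d\nu=\kappa s+r_1(1+s)$. Therefore
$$\int(f-\lambda+1)^2d\nu=\kappa(1-s)=3-\ell-5r_1=\Delta^2. \tag{8}$$
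The integral is positive, so $s<1$.

*Upper bound.* Fix $0<\theta<1$. Let $b$ have zero means, and let $A(b)$ be $\theta f(C)$ with its diagonal erased. By (4), its entries tend to zero and its squared row lengths tend to $\theta^2s$. Also
$$\limsup\|A(b)\|\le\theta(1+s)<1+\theta^2s .$$
By Lemma 2, $b$ is eventually believable without damping. The ratio $\|A(b)-A\|_F^2/n$ tends to $\int(\theta f-\lambda+1)^2d\nu$. Let $\theta\to1$ and use (8).

*Lower bound.* Let $B=A(b)$ satisfy $K(B)\succeq0$. We may assume $\|B-A\|_F^2\le n$, so that $\|B\|_F^2=O(n)$. Let $H$ be the set of rows of $B$ containing an entry of modulus above $0.9$, and let $O$ be its complement.

Put $R=(C-\ell I)_+$, and obtain $R'\succeq0$ by setting the rows and columns in $H$ to zero. By (4), $R_{ij}=r_1\delta_{ij}+o(1)$ uniformly. Hence
$$0\le2\operatorname{tr}[R'K(B)]=\sum_{i\in O}\Big[2r_1+\sum_{j\ne i}\Big(\frac{2r_1B_{ij}^2}{1-B_{ij}^2}-2R'_{ij}B_{ij}\Big)\Big]+o(n).$$
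Subtract this from the squared error in the rows of $O$. With $y_{ij}=a_{ij}-R'_{ij}$, we obtain
$$\sum_{i\in O}\sum_j(B_{ij}-a_{ij})^2\ge\kappa|O|+\sum_{i\in O}\sum_{j\ne i}\Big[\Big(1-\frac{2r_1}{1-B_{ij}^2}\Big)B_{ij}^2-2y_{ij}B_{ij}\Big]-o(n).$$
The coefficient of $B_{ij}^2$ exceeds $\frac12$, because $r_1<0.036$ and $|B_{ij}|\le0.9$. A summand can thus be negative only if $|B_{ij}|\le4|y_{ij}|=o(1)$. In that case the coefficient is $\kappa+o(1)$. Every summand is therefore at least $-(1+o(1))y_{ij}^2/\kappa$.

By regularity, $\sum_{j\ne i}(a_{ij}-R_{ij})^2\to\kappa^2s$ uniformly in $i$. Erasing a column $j\in H$ of $R$ increases the sum of these quantities by at most $2\sum_i|a_{ij}R_{ij}|\le2\sqrt{r_2}+o(1)$. Each row in $H$ contributes at least $0.81-o(1)$ to the squared error. Altogether,
$$\|B-A\|_F^2\ge\kappa(1-s)|O|+\Big(0.81-\frac{2\sqrt{r_2}}\kappa\Big)|H|-o(n).$$
The first coefficient is $\Delta^2$ and the second exceeds $0.4$. So the right side is at least $\Delta^2n-o(n)$. ∎

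### 2.6 Ensemble belief propagation

The remedy proposed in [1] is to average beliefs over an ensemble of parameters. Its guarantee assumes that a learning process reaches equilibrium, and gives no bound on the size of the ensemble. For almost all targets we can write down an ensemble of two members. By Theorem 1, this size is optimal.

**Theorem 3.** *For $p$ uniform in $\mathcal M_n$, with probability tending to one, there are believable $b^+,b^-$ with $p=\frac12(b^++b^-)$. Both have the same pair moments as $p$, and each of their means differs from that of $p$ by at most $2n^{-1/5}$.*

*Proof.* Split the nodes into $k=\lceil n^{1/20}\rceil$ nearly equal groups $G_1,\dots,G_k$. Let $\Pi_g$ be the orthogonal projection onto the vectors that are constant on each group other than $G_g$. Its rank is $O(n/k)$. Let $W$ be the matrix $(\chi_{ij})$ with zero diagonal.

We first show that, for some fixed power $L$ of $\log n$, with probability tending to one,
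$$\|W\|\le L,\qquad\max_{i\ne j}(|m_i|,|\chi_{ij}|)\le\frac L{\sqrt n},\qquad\max_g\|\Pi_gW\Pi_g\|\le\frac L{\sqrt k}. \tag{9}$$
The law of $X$ is log-concave and invariant under permutations and sign changes of its $N$ indices. So its coordinates are centered and uncorrelated, with a common variance. Lemma 4 with $r=n^{1/5}$ gives $\|X-I\|_F^2\le2N$ with probability tending to one. By Borell's lemma [10], the root mean square of a norm of a log-concave vector is at most a constant times its $2/3$-quantile. The common variance is therefore $O(1/n)$.

We use the following theorem of Eldan and Lehec [11], combined with the thin-shell bound of [12]. For a centered log-concave vector in $\mathbb R^d$ with identity covariance, the expectation of any seminorm is at most $O((\log d)^{O(1)})$ times its standard Gaussian expectation. The Gaussian expectations of the three seminorms in (9) are $O(\sqrt n)$, $O(\sqrt{\log n})$ and $O(\sqrt{n/k})$. Markov's inequality now gives (9).

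Set $t_i=n^{-1/5}(1+g/k)$ for $i\in G_g$. Let $b^\pm$ have means $m\pm t$ and pair moments $\chi$. They are positive for large $n$, and their average is $p$. Fix one sign, and put $B=A(b^\pm)$ and
$$v_i=\frac{m_i\pm t_i}{\sqrt{1-(m_i\pm t_i)^2}}=\pm t_i\big(1+O(Ln^{-3/10})\big).$$
Then $B=W-vv^\top+o(1)$ in norm, and the entries of $B$ are $O(n^{-2/5})$. For $i\in G_g$, row $i$ of $B$ has length
$$\omega_i=\Omega(1+g/k)+O(L),\qquad\Omega=n^{-1/5}|t|\asymp n^{1/10}.$$

Suppose that $K(B/\lambda)y=0$ for some $\operatorname{Re}\lambda\ge1$ and some complex unit vector $y$. Multiply by $\lambda$ and use (1). Uniformly in $\lambda$,
$$(\Lambda-W+vv^\top)y=o(1),\qquad\Lambda=\operatorname{diag}(\lambda+\omega_i^2/\lambda). \tag{10}$$
Every $\Lambda_i$ has real part at least one. Multiplying by $y^*$ and taking real parts gives
$$y^*Wy\ge1-o(1). \tag{11}$$

Choose $g$ so that $\Omega(1+g/k)$ is closest to $|\lambda|$. For $i\notin G_g$,
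$$|\Lambda_i|\ge\frac{\big|\omega_i^2-|\lambda|^2\big|}{|\lambda|}\ge\frac\Omega{3k}\cdot\frac{\omega_i+|\lambda|}{|\lambda|}.$$
Put $\eta=Lk/\Omega=O(Ln^{-1/20})$. If $j$ is in the same group as such an $i$, then $|\Lambda_i-\Lambda_j|=O(L\omega_i/|\lambda|)=O(\eta)|\Lambda_i|$.

Rewrite (10) as
$$y=\Lambda^{-1}(Wy+o(1))-(v^\top y)\Lambda^{-1}v .$$
Outside $G_g$, the first term has length $O(\eta)$. The second term therefore has bounded length there, and it is constant on each group up to factors $1+O(\eta)$. Hence $|y-\Pi_gy|=O(\eta)$. By (9),
$$y^*Wy\le L/\sqrt k+O(L\eta)=o(1),$$
which contradicts (11). By Lemma 1, $b^\pm$ are believable. ∎

The choice of error measure in Theorem 2 matters. Each of $b^\pm$ matches the uncentered pair moments exactly, but its shifted means give it badly wrong correlation coefficients. Averaging the two beliefs removes this error.

## 3 Random couplings

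The simulations in [1] draw targets from Ising models with Gaussian parameters, and show the unbelievable fraction rising with the coupling strength. In zero field, this rise becomes a sharp transition. Let $\beta_*\approx0.3111$ be the unique root in $(0,1)$ of $\beta^3-\beta^2-3\beta+1$.

**Theorem 4.** *Let $p$ be the exact marginals for $h=0$ and independent centered Gaussian couplings $J_{ij}$ of variance $\beta^2/n$. With probability tending to one, $p$ is believable without damping if $0<\beta<\beta_*$, and unbelievable if $\beta_*<\beta<1$.*

*Proof.* The means vanish, so $I+A(p)$ is the matrix of second moments. For $\beta<1$, Brennecke, Schertzer, Xu and Yau [13, Theorem 1.1 and Remark 5] proved that
$$\big\|I+A(p)-((1+\beta^2)I-\beta G)^{-1}\big\|\to0$$
in probability. Here $G$ is a Gaussian orthogonal ensemble matrix with off-diagonal entries $J_{ij}/\beta$.

The invariance argument of Lemma 4 gives (4) for $G$, with the semicircle law in place of $\nu$. Under that law, $(1+\beta^2-\beta\lambda)^{-1}$ has mean $1$ and second moment $(1-\beta^2)^{-1}$. So Lemma 2 applies, with
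$$s=\frac{\beta^2}{1-\beta^2},\qquad\lambda_{\max}(A)\to\frac1{(1-\beta)^2}-1,\qquad A\succeq-I .$$
The limit of $1+s-\lambda_{\max}(A)$ has the sign of $\beta^3-\beta^2-3\beta+1$. Finally, $s<1$ when $\beta<\beta_*$. ∎

## 4 Discussion

Earlier work located unbelievable marginals without measuring how many there are. Watanabe and Fukumizu [5] gave the pointwise criteria in Lemma 1, and showed that the Bethe free energy is nonconvex on every connected graph with two independent cycles. Pitkow, Ahmadian and Miller [1] drew the consequence for learning. Heinemann and Globerson [14] gave inner and outer bounds on the marginals that can be learned with the Bethe approximation. Their explicit Hessian condition concerns homogeneous marginals, a two-dimensional family, and on large complete graphs it excludes every fixed positive correlation. Theorem 1 concerns the whole polytope, of dimension $n(n+1)/2$, and the order of its exponent is optimal.

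The negative results use only positivity of the Bethe Hessian. They therefore apply to any algorithm that returns a local minimum of the Bethe free energy.

Mooij and Kappen [15] studied the stability of BP at given random parameters. Theorem 4 instead asks about stability at the true marginals, which is lost well before the spin-glass transition at $\beta=1$. In Theorem 3, the shifted means make different groups of messages oscillate at different frequencies, so that they cannot reinforce each other. A related effect is known for oscillators with indefinite damping [16].

Several questions remain. We have not found the best constant $c$ in Theorem 1, and our results cover only binary variables on complete graphs. Theorem 4 leaves open nonzero fields and $\beta\ge1$. Theorem 3 gives local stability with damping that depends on $n$, and does not show that the learning rule of [1] finds so small an ensemble.
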